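# A short proof of nonasymptotic $L_2$ error bounds for neural network regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Truncated least squares estimates over neural networks with one hidden layer are studied for bounded i.i.d. data. Hamers and Kohler (2006) bounded their expected $L_2$ error for discrete designs when the regression function is arbitrary, additive, or a sum of ridge functions. A short and self-contained proof of these bounds is given. It consists of one second-moment calculation for a pair of design points, a count of rounded networks, and a telescoping sum. No result from empirical process theory or Vapnik–Chervonenkis theory is invoked, and the constant is reduced by a factor of more than four.

**Keywords** Neural networks · Least squares · Nonparametric regression · Additive models · Ridge functions

## 1 Introduction

A neural network with one hidden layer of $k$ neurons computes a function

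$$f(x)=c_0+\sum_{i=1}^{k}c_i\,\sigma(a_i^{\mathrm T}x+b_i)\qquad(x\in\mathbb R^d),\tag{1}$$

with inner weights $a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and outer weights $c_i\in\mathbb R$. Throughout, $\sigma:\mathbb R\to[0,1]$ is a fixed squashing function: it is nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. It need not be continuous.

Such networks can be fitted to regression data. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)$ with values in $\mathbb R^d\times[-L,L]$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$. Given a class $\mathcal F$ of networks, the *truncated least squares estimate over* $\mathcal F$ is

$$m_n=T\tilde m_n,\qquad \tilde m_n\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2,\tag{2}$$

where $T$ denotes truncation at $\pm L$. Its quality is measured by the $L_2$ error $\int|m_n-m|^2\,\mathrm d\mu$.

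Barron (1994) obtained rates of convergence for network estimates under conditions on the Fourier transform of $m$. Hamers and Kohler (2006) imposed structural conditions instead, such as the additivity used by Stone (1985), and took the design to be discrete. They showed that if $m$ is a sum of functions of projections $\beta_j^{\mathrm T}x$, then the error is governed by the sum of the numbers of values taken by the $\beta_j^{\mathrm T}X$, although the support of $X$ may be exponentially larger.

Their proof starts from a maximal inequality of Hamers and Kohler (2003) and extends it to infinite classes by two symmetrization and covering arguments, one for the excess loss and one for its square. It then quotes a covering number bound for networks from Györfi et al. (2002), which in turn rests on Sauer's lemma and a packing bound for Vapnik–Chervonenkis classes.

Later work offers other routes to the probabilistic part. Liang, Rakhlin and Sridharan (2015) split the error into a multiplier term and a quadratic term, and pass by symmetrization and contraction to an offset Rademacher average; see also Duan et al. (2023). Huang, Cheang and Barron (2008) and Klusowski and Barron (2016) use a ghost sample of design points only, and control design and noise by separate inequalities. Exponential inequalities conditional on unordered pairs of observations, which refine the ghost sample method of Vapnik and Chervonenkis (1971), appear in Audibert (2004), Catoni (2007) and Steinke and Zakynthinou (2020). Grünwald, Steinke and Zakynthinou (2021) derive fast rates in that setting.

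In this article we shorten the argument by conditioning on pairs of design points but *not on the responses*, and then averaging over the order of a pair and over its response at the same time. The second moment of the excess loss is bounded by a multiple of its mean, a fact exploited by Barron (1991) for countable classes. Conditioning on the responses destroys this relation, which is why the original proof needs a second symmetrization. Under our conditioning the relation survives, and the probabilistic part reduces to one application of $e^t\le1+t+t^2$. The error is not split, and neither a contraction principle nor a concentration inequality is needed.

The other ingredients are known ideas, proved here in the form required. Rounding function values and counting the results is a standard device (cf. Anthony and Bartlett 1999, Chap. 12). We do the counting directly by Schläfli's induction for hyperplane arrangements (cf. Cover 1965). The approximating networks are those of Hamers and Kohler (2006), with a limit in place of explicit error estimates.

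### 1.1 Notation

We write $\log$ for the natural logarithm, $\lfloor t\rfloor$ for the largest integer not exceeding $t$, and $\operatorname{card}(A)$ for the number of elements of $A$. The support of the law of $X$ is $\operatorname{supp}(X)$, and $x^{(j)}$ is the $j$th coordinate of $x$.

### 1.2 Outline

Section 2 contains the theorems. The exponential moment bound, the rounding of networks and the approximation of $m$ are treated in Sects. 3, 4 and 5, which are independent of each other. Section 6 combines them.

## 2 Main results

Let $L>0$ and assume $|Y|\le L$ a.s. For integers $S\ge r\ge1$, let $\mathcal F_{S,r}$ be the class of networks (1) with

$$k=S-r,\qquad |c_0|\le2Lr,\qquad |c_i|\le2L\quad(i\ge1),$$

and with unrestricted inner weights. The three classes that occur below are exactly those of Hamers and Kohler (2006). As there, the minimum in (2) is assumed to be attained (but see Remark 2). Any choice of minimizer is allowed for which $m_n(x)$ is jointly measurable in $x$ and the data. Put

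$$C_n=68L^2(2d+4)\log(2n+1).$$

The first theorem makes no assumption on the form of $m$.

**Theorem 2.1** *Suppose that $K=\operatorname{card}(\operatorname{supp}(X))$ is finite. For every $n\ge1$, the estimate (2) over $\mathcal F_{K,1}$ satisfies*

$$\mathbf E\int|m_n-m|^2\,\mathrm d\mu\le C_n\cdot\frac Kn.$$

For additive $m$, only the supports of the coordinates matter.

**Theorem 2.2** *Suppose that $m(x)=\sum_{j=1}^d\phi_j(x^{(j)})$ for $\mu$-almost all $x$, where $\phi_j:\mathbb R\to[-L,L]$, and that each $K_j=\operatorname{card}(\operatorname{supp}(X^{(j)}))$ is finite. Put $S=K_1+\dots+K_d$. For every $n\ge1$, the estimate (2) over $\mathcal F_{S,d}$ satisfies*

$$\mathbf E\int|m_n-m|^2\,\mathrm d\mu\le C_n\cdot\frac{K_1+\dots+K_d}{n}.$$

Both are special cases of the result for sums of ridge functions, in which the support of $X$ itself may be infinite.

**Theorem 2.3** *Suppose that $m(x)=\sum_{j=1}^{d^*}\phi_j(\beta_j^{\mathrm T}x)$ for $\mu$-almost all $x$, where $\beta_j\in\mathbb R^d$ and $\phi_j:\mathbb R\to[-L,L]$, and that each $K_j^*=\operatorname{card}(\operatorname{supp}(\beta_j^{\mathrm T}X))$ is finite. Put $S=K_1^*+\dots+K_{d^*}^*$. For every $n\ge1$, the estimate (2) over $\mathcal F_{S,d^*}$ satisfies*

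$$\mathbf E\int|m_n-m|^2\,\mathrm d\mu\le C_n\cdot\frac{K_1^*+\dots+K_{d^*}^*}{n}.$$

*Remark 1* Theorems 2.1–2.3 of Hamers and Kohler (2006) assert these bounds for $L\ge1$, with $101L^2(2d+5)\log(48eL^2n^3)$ in place of $C_n$. For such $L$ we have $(2n+1)^3\le27n^3\le48eL^2n^3$. Hence $C_n$ is at most $68/303<1/4$ times their constant, and their three theorems follow for all $n$.

*Remark 2* Suppose that the empirical risk of $\tilde m_n$ is only within $\delta$ of the infimum in (2). Then inequality (4) below holds with an additional term $2n\delta$ on the right, and the theorems hold with an additional term $2\delta$.

*Remark 3* Dividing $Y$, the $\phi_j$ and all outer weights by $2L$ divides $m$ and $m_n$ by $2L$, and divides both sides of each bound by $4L^2$. **We therefore take $L=1/2$ in the rest of the article.** Then $C_n=17(2d+4)\log(2n+1)$.

## 3 A bound on an exponential moment

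Choose the conditional law of $Y$ given $X=x$ to be concentrated on $[-1/2,1/2]$ for every $x$, and let $m(x)$ be its mean. Generate the data in three stages:

1. Draw $2n$ independent points from $\mu$, arranged in $n$ pairs.
2. For each $i$, toss an independent fair coin to decide which point of the $i$th pair is called $X_i$ and which is called $X_i'$.
3. For each $i$, independently draw $Y_i$ from the conditional law of $Y$ given $X=X_i$.

The sample $(X_i,Y_i)_{i\le n}$ has the required distribution, and $X_1',\dots,X_n'$ have law $\mu$ and are independent of it. Let $\mathbf E^*$ denote expectation over stages 2 and 3, with the outcome of stage 1 held fixed. Under $\mathbf E^*$ the triples $(X_i,X_i',Y_i)$ are independent. Define $W(f)=\sum_{i=1}^nW_i(f)$, where

$$W_i(f)=|f(X_i')-m(X_i')|^2-2\big(|f(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\big).\tag{3}$$

**Lemma 3.1** *Fix the outcome of stage 1, and let $f$ be a fixed function from the points drawn to $[-1/2,1/2]$. Then*

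$$\mathbf E^*e^{W(f)/17}\le1.$$

*Proof* Fix $i$ and put

$$h=f(X_i)-m(X_i),\qquad u=f(X_i')-m(X_i'),\qquad g=h\cdot\big(f(X_i)+m(X_i)-2Y_i\big).$$

Then $W_i(f)=u^2-2g$. We have $|u|\le1$ and $|g|\le2|h|\le2$, so $|W_i(f)|\le5$. Averaging over $Y_i$ alone turns $g$ into $h^2$. Since the coin is fair, $\mathbf E^*u^2$ and $\mathbf E^*h^2$ have a common value $v$. Therefore

$$\mathbf E^*W_i(f)=-v,\qquad \mathbf E^*\{W_i(f)^2\}=\mathbf E^*\{u^4-4u^2h^2+4g^2\}\le v+16v=17v.$$

As $e^t\le1+t+t^2$ for $|t|\le1$, it follows that

$$\mathbf E^*e^{W_i(f)/17}\le1-\frac v{17}+\frac{17v}{17^2}=1.$$

Take the product over $i$, using independence. □

## 4 A counting result for rounded neural networks

We first count sign vectors, where a sign is one of $-,0,+$.

**Lemma 4.1** *The vector of signs of $M$ affine functions on $\mathbb R^p$ takes at most $(2M+1)^p$ values.*

*Proof* We use induction on $M$; the cases $M=0$ and $p=0$ are trivial. The signs of the first $M-1$ functions partition $\mathbb R^p$ into at most $(2M-1)^p$ convex cells. The sign of the last function splits each cell into at most three parts. If it does split a cell, then this function is nonconstant and, by convexity, the cell meets the hyperplane on which it vanishes. By the induction hypothesis applied on that hyperplane, at most $(2M-1)^{p-1}$ cells meet it. The number of sign vectors is thus at most

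$$(2M-1)^p+2(2M-1)^{p-1}\le(2M+1)^p.\qquad\square$$

**Lemma 4.2** *Let $A\subset\mathbb R^d$ have at most $2n$ elements. There is a set $\mathcal G$ of at most $(2n+1)^{(2d+3)S}$ functions on $A$ such that every $f\in\mathcal F_{S,r}$ is within $2S/n$ of a member of $\mathcal G$, uniformly on $A$.*

*Proof* Write $[t]=\lfloor nt\rfloor/n$ and $k=S-r$. Round the network (1) to

$$\bar f(x)=[c_0]+\sum_{i=1}^k[c_i]\,[\sigma(a_i^{\mathrm T}x+b_i)].$$

Since $|c_i|\le1$ for $i\ge1$ and $0\le\sigma\le1$, we have $|f-\bar f|\le(2k+1)/n\le2S/n$. Let $\mathcal G$ consist of the restrictions to $A$ of all these $\bar f$.

The function $[\sigma(\cdot)]$ is nondecreasing and takes at most $n+1$ values, so its jumps lie among some points $t_1,\dots,t_n$. The restriction of $x\mapsto[\sigma(a^{\mathrm T}x+b)]$ to $A$ is therefore determined by the signs of

$$a^{\mathrm T}x+b-t_l\qquad(x\in A,\ 1\le l\le n).$$

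These are at most $2n^2$ affine functions of $(a,b)\in\mathbb R^{d+1}$. By Lemma 4.1, a rounded neuron has at most $(4n^2+1)^{d+1}\le(2n+1)^{2d+2}$ possible restrictions. There are $2n+1$ possible values of each $[c_i]$ with $i\ge1$, and $2nr+1\le(2n+1)^r$ possible values of $[c_0]$. Hence

$$\operatorname{card}(\mathcal G)\le(2n+1)^{(2d+3)k+r}\le(2n+1)^{(2d+3)S}.\qquad\square$$

## 5 Approximation of sums of ridge functions

Only pointwise approximation will be needed.

**Lemma 5.1** *Under the assumptions of Theorem 2.3, there are networks $f_\lambda\in\mathcal F_{S,d^*}$ such that $f_\lambda(X)\to m(X)$ a.s. as $\lambda\to\infty$.*

*Proof* Fix $j$. Let $t_1<\dots<t_{K_j^*}$ be the support points of $\beta_j^{\mathrm T}X$, and choose $s_i\in(t_i,t_{i+1})$. Consider

$$\phi_j(t_1)+\sum_{i=1}^{K_j^*-1}\big(\phi_j(t_{i+1})-\phi_j(t_i)\big)\,\sigma\big(\lambda(\beta_j^{\mathrm T}x-s_i)\big).$$

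If $\beta_j^{\mathrm T}x=t_l$, the $i$th neuron tends to $1$ for $i<l$ and to $0$ for $i\ge l$, so the limit telescopes to $\phi_j(t_l)$. Let $f_\lambda$ be the sum of these expressions over $j$. It has $S-d^*$ neurons, and its outer weights satisfy $|c_0|\le Ld^*$ and $|c_i|\le2L$ for $i\ge1$. □

## 6 Proof of Theorems 2.1–2.3

*Proof of Theorem 2.3* Generate the data as in Sect. 3. Truncation does not increase the distance to $Y_i$, so (2) and Lemma 5.1 give, almost surely,

$$\sum_{i=1}^n|m_n(X_i)-Y_i|^2\le\lim_{\lambda\to\infty}\sum_{i=1}^n|f_\lambda(X_i)-Y_i|^2=\sum_{i=1}^n|m(X_i)-Y_i|^2.$$

By (3), and because the $X_i'$ are independent of the data,

$$n\,\mathbf E\int|m_n-m|^2\,\mathrm d\mu=\mathbf E\sum_{i=1}^n|m_n(X_i')-m(X_i')|^2\le\mathbf E\,W(m_n).\tag{4}$$

Now fix the outcome of stage 1. Let $A$ be the set of points drawn, and take $\mathcal G$ from Lemma 4.2. Whatever happens in stages 2 and 3, some $f\in\mathcal G$ satisfies $|m_n-Tf|\le2S/n$ on $A$. Since $t\mapsto t^2$ has Lipschitz constant $2$ on $[-1,1]$, this $f$ satisfies

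$$W(m_n)\le W(Tf)+n\cdot(2+4)\cdot\frac{2S}n=W(Tf)+12S.$$

Lemma 3.1 and $e^{12/17}<3\le2n+1$ now yield

$$\mathbf E^*e^{W(m_n)/17}\le e^{12S/17}\sum_{f\in\mathcal G}\mathbf E^*e^{W(Tf)/17}\le(2n+1)^{(2d+4)S}.$$

The right-hand side does not depend on the outcome of stage 1. Integrating over that stage and applying Jensen's inequality, we obtain

$$\mathbf E\,W(m_n)\le17(2d+4)S\log(2n+1)=C_nS.$$

Together with (4), this is the assertion. □

*Proof of Theorem 2.2* Apply Theorem 2.3 with $d^*=d$ and the coordinate vectors as $\beta_1,\dots,\beta_d$. □

*Proof of Theorem 2.1* Finitely many hyperplanes do not cover $\mathbb R^d$, so there is a $\beta_1$ for which $x\mapsto\beta_1^{\mathrm T}x$ is injective on $\operatorname{supp}(X)$. Define $\phi_1(\beta_1^{\mathrm T}x)=m(x)$ for $x\in\operatorname{supp}(X)$, and $\phi_1=0$ elsewhere. Theorem 2.3 applies with $d^*=1$ and $K_1^*=K$. □
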